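\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathscr E}
\newcommand{\cG}{\mathscr G}
\newcommand{\ud}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Global Optimization via Serial Replica Exchange:\\ A Volume Ratio Bounds the Cost of Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
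\maketitle

\begin{abstract}
Guarantees for replica exchange usually pass through convergence to equilibrium, so they depend on the worst trap in the landscape. We show that optimization does not need equilibrium. If the objective $U$ lies below any function $V$ that is easy to minimize, then a serial form of replica exchange reaches the optimal value of $V$, and the price is the ratio of their Gibbs masses. In particular, let $V$ be convex, and suppose that each sublevel set of $U$ has at most $N$ times the volume of that of $V$. We find a point within $\eps$ of the optimal value of $V$ using $N^2\poly(d,\log(N/\eps))$ evaluations of $U$. The factor $N^2$ improves to $N$, which is optimal, when $V$ is well conditioned. The algorithm knows neither $V$ nor $N$, and $U$ need only be measurable. On the same class of objectives, sampling from the Gibbs distributions can require exponentially many evaluations.
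\end{abstract}

\section{Introduction}
We study the global minimization of a nonconvex function $U$ of $d$ variables. The Langevin diffusion approaches this problem through the Gibbs distribution, whose density is proportional to $e^{-U/\tau}$. At a low temperature $\tau$ this distribution is accurate but is reached slowly, and at a high temperature the reverse holds.

Chen, Chen, Dong, Peng, and Wang \cite{CCDPW} proposed to combine the two regimes by replica exchange. They showed that swapping adds a nonnegative term to the Dirichlet form, and hence can only improve the Poincar\'e constant and the large deviation rate. Their analysis leaves open the question that motivates it. On which objectives does exchanging temperatures find a global minimum quickly, and at what cost? An answer in terms of a Poincar\'e constant must account for every trap, including those that the process never enters. An optimizer needs much less, namely one good route to the minimum.

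In this paper, we give an answer that involves only such a route. Suppose that some convex function $V\ge U$ satisfies
\begin{equation}\label{eq:intro}
\vol\{U\le t\}\le N\cdot\vol\{V\le t\}\qquad\text{for all } t\ge t_0 ,
\end{equation}
where $t_0>\inf V$. Thus $U$ is obtained from $V$ by digging wells of any number, shape, and depth, subject only to a budget on volume. The wells may make up all but a $1/N$ fraction of every sublevel set. We prove that a point with $U\le t_0+\eps$ can be found in time polynomial in $d$, $N$, and $\log(1/\eps)$.

Our theory rests on a second monotonicity of the Dirichlet form. It increases with the swapping intensity, as in \cite{CCDPW}, and before normalization it also increases when the objective is lowered. Hence every route that is open for $V$ remains open for $U$. The wells can only do harm by holding the particle for too long, and we control this by restarts and by a one-sided rule for sharing time among temperatures. We use the serial form of replica exchange, in which the partner in a swap is represented by a stored objective value.

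\vskip4pt
{\noindent\bf Related Work:}
Bounds for Langevin optimization are usually stated through functional inequalities or barrier heights of $U$ itself \cite{RRT,ZLC,NRRV,KM}. Dong and Tong \cite{DT1} obtain linear convergence by exchanging a Langevin diffusion with gradient descent. Spectral gaps of parallel and simulated tempering are bounded in \cite{WSH,GLR,DT2,LS,Son,Rud}. These results concern equilibrium, which can be out of reach under \eqref{eq:intro} (Proposition \ref{prop:lower}). Our ratio $N$ is related to the persistence of modes in \cite{WSH}, but we ask for persistence and local mixing along one route only.

A second line of work treats objectives that are nearly convex. Simulated annealing is polynomial for convex problems \cite{KV}. It remains so under uniform errors of order $\eps/d$ \cite{BLNR} and under small relative errors \cite{MV}. Theorem \ref{thm:convex} recovers the polynomial bounds of \cite{KV,BLNR}, with larger exponents. As far as we know, no polynomial bound was available under \eqref{eq:intro} even for $N=2$. Star-convex functions \cite{LV} form a different tractable class. A third line bounds the cost of branch-and-bound by the sizes of near-optimal sets \cite{Mun,BCG,Zhao}. The bounds of \cite{Mun,BCG} carry factors exponential in $d$, and Proposition \ref{prop:smooth} gives a bound of this type without them.

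Several ingredients are borrowed. Serial replica exchange is due to Hagen et al.\ \cite{Hag}. The version used here is an instance of simulated tempering \cite{MP}, with regeneration at the top temperature \cite{GT} and a weight update in the spirit of \cite{WL}. The comparison of Dirichlet forms is Rayleigh's monotonicity principle \cite{DS}. The idea that a small Dirichlet form is informative without global mixing appears in \cite{LMRRW,LSG}. We also use the stretch move of \cite{GW} and the barycentric spanners of \cite{AK}.

\vskip4pt
{\noindent\bf Main Contribution:}
(i) We prove a comparison principle for exchanging temperatures that needs no mixing assumption on the objective (Theorems \ref{thm:main} and \ref{thm:langevin}). (ii) We deduce a polynomial-time algorithm under \eqref{eq:intro}, with no assumption on smoothness or conditioning (Theorem \ref{thm:convex}). (iii) We show that a cost linear in $N$ is unavoidable, and that sampling is exponentially harder than optimization on this class (\S\ref{sec:lower}).

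\section{Basic Idea}\label{sec:idea}
Let $D$ be the closed unit ball of $\RR^d$, let $\mu$ be the uniform probability measure on $D$, and let $U:D\to[0,1]$ be measurable. A smooth and dissipative objective, as in \cite{CCDPW}, has its minimizers in a known ball and is brought to this form by rescaling. Fix inverse temperatures $0=\beta_0<\beta_1<\dots<\beta_K$, and put
\[
Z_k=\int e^{-\beta_kU}\ud\mu,\qquad \ud\pi_k=Z_k^{-1}e^{-\beta_kU}\ud\mu .
\]
We call $k$ the level. Each level $k\ge1$ has a local move, that is, a $\pi_k$-reversible Markov kernel $P_k$. We let $P_0$ be the identity.

In replica exchange, a particle at $x$ on level $k$ swaps with a particle at $x'$ on level $k+1$ with probability
\[
1\wedge\exp\bigl((\beta_{k+1}-\beta_k)(U(x')-U(x))\bigr).
\]
The partner enters only through its objective value. We replace this value by a stored number $E_k$, which is used for moves in both directions between the two levels. Equivalently, we choose weights with $w_0=1$ and $\log(w_{k+1}/w_k)=(\beta_{k+1}-\beta_k)E_k$, and set
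\[
m_k(x)=w_ke^{-\beta_kU(x)} .
\]
We also write $m_k$ for the measure with this density with respect to $\mu$, so that $m_k=w_kZ_k\pi_k$.

A \emph{step} from $(x,k)$ updates $x$ by $P_k$ with probability $1/2$. Otherwise it proposes $k'=k\pm1$ with equal probabilities, and accepts with probability $1\wedge m_{k'}(x)/m_k(x)$. Proposals outside $\{0,\dots,K\}$ are rejected.

Fix an integer $T\ge2$. An \emph{excursion} starts at $(x,0)$ with $x\sim\mu$. Before each step it is terminated with probability $1/T$. It also ends as soon as a step leaves it on level $0$. Its \emph{visits} are the states that it occupies on levels $1,\dots,K$, counted with multiplicity.

\vskip4pt
{\noindent\bf Procedure \textsc{Exchange}$(W,J,\Lambda,T)$:}
\begin{enumerate}
\item Set $w_1=\dots=w_K=W$.
\item Start a \emph{round} of $T$ independent excursions. As soon as some level has received more than $\Lambda T$ visits in this round, halve its weight and start a new round.
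\item A round that is not interrupted is \emph{complete}. At the first complete round, stop and output the list of positions visited on level $K$ in that round. Give up after $J$ rounds.
\end{enumerate}
Each step produces a visit or ends an excursion. Hence the procedure makes at most $2JK\Lambda T$ steps when $\Lambda\ge2$.

The weights are not meant to estimate $1/Z_k$, which may be impossible. They serve two one-sided purposes. First, the expected occupation of an excursion never exceeds $m_k$. A level with $w_kZ_k<2$ is therefore rarely overvisited, and the rule preserves $m_k\ge\pi_k$. Second, a complete round shows that excursions are short on average. This forces the occupation density relative to $m$ to have a small Dirichlet form. That density equals one on level $0$, so it stays close to one along every well-connected route, whatever it does elsewhere.

\section{Theoretical Analysis}
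We state the results here, and give the background in \S\ref{sec:back} and the proofs in \S\ref{sec:proofs} of the appendix. The letter $C$ denotes absolute constants, and $\poly$ denotes polynomials with absolute coefficients and degrees.

\subsection{Reversibility and the Dirichlet Form}
Let $m$ be the measure on $D\times\{1,\dots,K\}$ that equals $m_k$ on level $k$. Let $Q$ be the kernel of one step on this space, killed on reaching level $0$. We write a function on this space as $\phi=(\phi_1,\dots,\phi_K)$ and set $\phi_0=0$. The Dirichlet form of the local move is
\[
\cE_k(f)=\frac12\iint\bigl(f(x)-f(y)\bigr)^2\pi_k(\ud x)P_k(x,\ud y).
\]

\begin{lemma}\label{lem:rev}
For fixed weights, $Q$ is self-adjoint on $L^2(m)$, and
\begin{equation}\label{eq:form}
\cE(\phi):=\la\phi,(I-Q)\phi\ra_m=\frac12\sum_{k=1}^Kw_kZ_k\,\cE_k(\phi_k)+\frac14\sum_{k=1}^K\int(\phi_k-\phi_{k-1})^2\,\ud(m_k\wedge m_{k-1}).
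\end{equation}
The expected occupation measure of an excursion has a density $g$ with respect to $m$, and
\begin{equation}\label{eq:occ}
0\le g\le1,\qquad \cE(1-g)\le \frac{\ell}{T-1},
\end{equation}
where $\ell=\int g\,\ud m$ is the expected number of visits.
\end{lemma}

The second sum in \eqref{eq:form} is the counterpart of the acceleration term of \cite{CCDPW}.

\subsection{A Comparison Principle}
The following definition describes a good route from level $0$ to level $K$.

\begin{definition}[Funnel]\label{def:funnel}
Let $N,\kappa\ge1$. Probability measures $\nu_0,\dots,\nu_K$ on $D$ form an $(N,\kappa)$-funnel if
\begin{itemize}
\item[(F1)] $\nu_k\le N\pi_k$ for $0\le k\le K$;
\item[(F2)] $(\nu_k\wedge\nu_{k-1})(D)\ge1/3$ for $1\le k\le K$;
\item[(F3)] $\Var_{\nu_k}(f)\le N\kappa\,\cE_k(f)$ for $1\le k\le K$ and all bounded measurable $f$.
\end{itemize}
\end{definition}

Nothing is assumed about the remainder $\pi_k-\nu_k/N$, and the procedure is not given the funnel.

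\begin{theorem}\label{thm:main}
Suppose that an $(N,\kappa)$-funnel exists and that $Z_K\ge1/W$. Let $\delta\in(0,1)$, and choose integers
\[
J\ge K\log_2W+1,\qquad \Lambda\ge 6KJ/\delta,\qquad T\ge2\cdot10^5K^2\Lambda N\kappa .
\]
Fix a measurable set $A$ with $\nu_K(A)\ge1/12$. With probability at least $1-\delta$, \textsc{Exchange} outputs a list of at most $\Lambda T$ points, of which at least $T/(48N)$ lie in $A$.
\end{theorem}

We first apply this to the Langevin diffusion. Let $U$ have a Lipschitz gradient, and fix a swapping intensity $a>0$. Let $P_k$ run
\[
\ud X_t=-\nabla U(X_t)\ud t+\sqrt{2/\beta_k}\,\ud B_t ,
\]
reflected at $\partial D$, for an exponential time of rate $a$. In this application only, we assume that the optimal value is known and normalized to zero.

\begin{theorem}\label{thm:langevin}
Let $G\ge1$ and $\eps\in(0,1/2]$. There is a ladder $\beta_1,\dots,\beta_K$, depending only on $d$, $G$, and $\eps$, with the following property. Let $V$ be any measurable function with $U(x)\le V(x)\le 1\wedge G\|x-x^*\|$ for some $x^*\in D$. Suppose that the probability measures $\nu_k\propto e^{-\beta_kV}\mu$ satisfy
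\[
\Var_{\nu_k}(f)\le\frac{\kappa_V}{\beta_k}\int\|\nabla f\|^2\ud\nu_k\qquad(f\in H^1(D),\ 1\le k\le K),
\]
and let $N=\max_kZ_k/\int e^{-\beta_kV}\ud\mu$. With suitable parameters, \textsc{Exchange} finds a point with $U\le\eps$ with probability at least $3/4$, and its expected total diffusion time is at most
\[
N\cdot(\kappa_V+1/a)\cdot\poly\bigl(d,\log(G/\eps)\bigr).
\]
\end{theorem}

The Poincar\'e constant here belongs to $V$, which we may choose freely in the analysis. For example, if $U$ is $L$-smooth with an interior minimizer $x^*$, then after rescaling we may take $V=L\|x-x^*\|^2/2$. This gives $\kappa_V\le1/L$, however high the barriers of $U$ are. If in addition the global minimizers are interior and nondegenerate, then $N$ stays bounded as $\eps\to0$ by Laplace's method.

\subsection{Objectives with a Convex Majorant}
We now drop all regularity of $U$ and count function evaluations.

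\begin{assumption}[Convex Majorant]\label{ass}
There are a convex set $\Omega\subseteq D$ with nonempty interior, a convex function $V:\Omega\to[0,1]$, and numbers $t_0>\inf V$ and $N\ge1$ such that $U\le V$ on $\Omega$ and
\[
\vol\{x\in D:U(x)\le t\}\le N\cdot\vol\{x\in\Omega:V(x)\le t\}\qquad\text{for all }t\ge t_0 .
\]
\end{assumption}

Let $\chi$ be any number such that each set $\{V\le t\}$ with $t\ge t_0$ contains an open ball of radius $\diam\{V\le t\}/\chi$. It measures the conditioning of $V$ and may be exponentially large.

\begin{theorem}\label{thm:convex}
The algorithm of \S\ref{sec:alg} takes as input only $d$, $\eps\in(0,1/2]$, and an evaluation oracle for $U$. Under Assumption \ref{ass}, with probability at least $3/4$, it finds a point with $U\le t_0+2\eps$ within
\[
\min\{\chi^2N,\ N^2\}\cdot\poly\bigl(d,\log(N/\eps)\bigr)
\]
evaluations and real arithmetic operations.
\end{theorem}

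The algorithm keeps the best point seen, so independent copies reduce the failure probability geometrically. The bound holds for every admissible $V$, and hence for the best one.

A convex $U$ has $N=1$. If $|U-F|\le\Delta$ for a convex $F$, take $V=F+\Delta$ and $t_0=\min V+\eps$. A homothety about the minimizer of $F$ gives $N\le(1+2\Delta/\eps)^d$, which is bounded when $\Delta=O(\eps/d)$, as in \cite{BLNR}. In general, however, Assumption \ref{ass} places no pointwise restriction on $V-U$.

\subsection{Lower Bounds}\label{sec:lower}
Neither the factor $N$ nor the restriction to optimization can be removed.

\begin{proposition}\label{prop:lower}
Let $d\ge2$.
\begin{itemize}
\item[(i)] Let $N\ge2$. An algorithm that finds a point with $U\le t_0+1/2$ with probability $3/4$ on every instance of Assumption \ref{ass} needs at least $3N/4-1$ evaluations in the worst case.
\item[(ii)] Let $N=1+3\sqrt d$, $\chi=2$, and $s\in(0,1/6]$. An algorithm that samples from the density proportional to $e^{-dU/s}$, within total variation distance $1/4$, on every instance with these constants needs at least $(2s)^{-d}/(12\sqrt d)-1$ evaluations in the worst case.
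\end{itemize}
\end{proposition}

For smooth objectives there is also a comparison on each individual instance. Let $U$ be $L$-smooth, with minimum $U^*$ at $x^*$. We rescale so that $\|x^*\|\le1/(2d)$ and $U^*+L/2\le1$. Define
\[
N(h)=\frac{\vol\{x\in D:U(x)\le U^*+h\}}{\vol\{x\in\RR^d:L\|x\|^2/2\le h\}},\qquad N_\eps=1\vee\sup_{h\ge\eps}N(h).
\]

\begin{proposition}\label{prop:smooth}
With probability at least $3/4$, the algorithm of \S\ref{sec:alg}, run with accuracy $\eps/(4d)$, finds an $\eps$-minimizer of $U$ within $N_\eps\poly(d,\log(N_\eps/\eps))$ evaluations.

Conversely, consider any algorithm that queries values and gradients, and that stops and returns an $\eps$-minimizer with probability $9/10$ for every $7L$-smooth function on $D$. If it stops on this particular $U$ within $n$ queries with probability at least $1/2$, then $n\ge2N_\eps/5-1$.
\end{proposition}

Thus on every smooth landscape, up to polynomial factors in $d$ and the logarithm, exchanging temperatures finds the minimum as soon as any method can certify it in the slightly larger smoothness class. The lower bound follows the local perturbation method of \cite{BCG}.

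\appendix
\section{Background}\label{sec:back}
We use three classical facts.

\vskip4pt
{\noindent\bf Brunn--Minkowski inequality:} For nonempty bounded convex sets $A,B\subset\RR^d$ and $\lambda\in[0,1]$, we have $\vol((1-\lambda)A+\lambda B)^{1/d}\ge(1-\lambda)\vol(A)^{1/d}+\lambda\vol(B)^{1/d}$. Hence $t\mapsto\vol\{V\le t\}^{1/d}$ is concave on $(\inf V,\infty)$ when $V$ is convex.

\vskip4pt
{\noindent\bf Isoperimetric inequality \cite{LSim}:} Let a convex body of Euclidean diameter at most $\Delta$ be partitioned into measurable sets $S_1,S_2,S_3$, where $S_1$ and $S_2$ are at distance at least $\gamma$. Then $\vol(S_3)\ge(\gamma/\Delta)\min\{\vol(S_1),\vol(S_2)\}$.

\vskip4pt
{\noindent\bf Cheeger's inequality \cite{LSok}:} If a $\nu$-reversible Markov kernel $P$ satisfies $\int_AP(x,A^c)\,\nu(\ud x)\ge\Phi\min\{\nu(A),\nu(A^c)\}$ for all measurable $A$, then its Dirichlet form at $f$ is at least $(\Phi^2/8)\Var_\nu(f)$.

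\section{Discrete-Time Algorithm}\label{sec:alg}
We describe the algorithm of Theorem \ref{thm:convex}. Its core is a \emph{trial} with a budget $M\ge1$ and a target $t\in[0,1]$. A trial uses the objective $(U-t)_+$ in place of $U$, and $\pi_k$, $Z_k$, and $\cE_k$ then refer to this objective. It sets $\beta_k=(1+1/d)^{k-1}$ for $k\ge1$, and $K$ is the first index with $\beta_K\ge d/\eps$. The other parameters are
\begin{gather*}
W=Me^{K+d},\qquad I_0=\lceil(d+1)\log_2(8d)\rceil,\qquad \delta=\frac1{8(KI_0+1)\lceil\log_2(1/\eps)\rceil},\\
J=\lceil K\log_2W\rceil+1,\qquad \Lambda=\lceil6KJ/\delta\rceil,\qquad S=\lceil\log_2(1600d^2W\sqrt M)\rceil,\\
n=\lceil144d\Lambda\sqrt M\log(1/\delta)\rceil,\qquad T=\lceil C_0d^{11}K^2\Lambda(SM+I_0n\sqrt M)\rceil,
\end{gather*}
where $C_0$ is a large absolute constant.

Level $k$ has a \emph{pool} of $I_0n$ points of $D$. The kernel $P_k$ makes one of the following two moves, with equal probabilities. Proposals outside $D$ are rejected.
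\begin{itemize}
\item \emph{Ball move.} Choose $i$ uniformly in $\{1,\dots,S\}$, and $x'$ uniformly in the ball of radius $2^{-i}$ about $x$. Accept with probability $1\wedge\pi_k(x')/\pi_k(x)$.
\item \emph{Stretch move.} Choose $y$ uniformly in the pool, and $u$ uniformly in $[-\eta,\eta]$, where $\eta=1/(2(d+1)^2)$. Propose $x'=H_{y,u}(x):=y+e^{-u}(x-y)$. Accept with probability $1\wedge e^{-du}\pi_k(x')/\pi_k(x)$.
\end{itemize}
Both moves are $\pi_k$-reversible. For the second one, this holds because $(x,u)\mapsto(x',-u)$ is an involution with Jacobian $e^{-du}$.

The pools are built in the order $k=1,\dots,K$. Each consists of $I_0$ independent \emph{batches} of $n$ points. A batch for level $1$ is an independent sample from $\mu$. A batch for level $k\ge2$ is drawn uniformly with replacement from the output of a new run of \textsc{Exchange} on the levels $0,\dots,k-1$. If that run outputs nothing, the batch consists of copies of the origin. The trial ends with one run of \textsc{Exchange} on all levels. It \emph{succeeds} if it has evaluated a point with $U\le t+\eps$.

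For each $M=1,2,4,\dots$ the algorithm performs a bisection. It starts from the interval $[0,1]$ and runs a trial at the midpoint. It keeps the lower half after a success and the upper half after a failure, and it does this $\lceil\log_2(1/\eps)\rceil$ times. The work for budget $M$ is at most $M\poly(d,\log(M/\eps))$ on every input.

\section{Discussion and Conclusion}
We have bounded the cost of optimization by exchanging temperatures in terms of one easy majorant and one ratio of masses. We close with three remarks.

\vskip4pt
{\noindent\bf Flat and sharp minima:} A sharp spurious minimum can make the Poincar\'e constant enormous, yet it adds almost nothing to $N$. In our bounds a spurious minimum is costly only if its sublevel sets are much larger than those of the route to the optimum.

\vskip4pt
{\noindent\bf Choice of swapping intensity and temperatures:} In Theorem \ref{thm:langevin}, the intensity $a=1/\kappa_V$ is within a factor two of the best bound. No single high temperature has to be tuned, since a geometric ladder topped by an infinite temperature serves all objectives.

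\vskip4pt
{\noindent\bf Limitations:} Our proofs use stored partners, because their weights can be kept above $1/Z_k$. We do not prove the comparison principle for live partners, which may themselves be trapped. For ill-conditioned majorants, the gap between $N$ and $N^2$ remains open. The algorithm does not certify its output, and the polynomial factors are large and have not been optimized.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:rev}}
The flow from $(x,k)$ to $(x,k\pm1)$ is $\frac14(m_k\wedge m_{k\pm1})$, which is symmetric, and $P_k$ is $m_k$-reversible. Hence $Q$ is self-adjoint. The killing probability $b=1-Q1$ vanishes outside level $1$, and on that level $b\,m_1=\frac14(m_0\wedge m_1)$. Formula \eqref{eq:form} now follows from
\[
\la\phi,(I-Q)\phi\ra_m=\frac12\iint\bigl(\phi(z)-\phi(z')\bigr)^2m(\ud z)Q(z,\ud z')+\int b\phi^2\,\ud m .
\]

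Let $\theta=1-1/T$ and $\cG=(I-\theta Q)^{-1}=\sum_{j\ge0}\theta^jQ^j$. The first visit of an excursion has the sub-probability law $\frac\theta4(m_0\wedge m_1)=\theta b\,m$. By self-adjointness, $g=\theta\cG b\ge0$. Since $(I-\theta Q)1=1/T+\theta b$, we have $1-g=\cG1/T\ge0$. Next, for every $\phi$,
\begin{equation}\label{eq:theta}
\la\phi,(I-\theta Q)\phi\ra_m=\theta\,\cE(\phi)+\la\phi,\phi\ra_m/T .
\end{equation}
For $\phi=1-g$ the left-hand side is $\la1-g,1\ra_m/T$. Hence $\theta\,\cE(1-g)=\la1-g,g\ra_m/T\le\ell/T$, which proves \eqref{eq:occ}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Call the weights \emph{safe} if $w_kZ_k\ge1$ for all $k$. In Steps 1 to 3 we fix safe weights.

\vskip4pt
{\noindent\bf Step 1: The funnel bounds the resistance.} Let $R=60KN\kappa$. We claim that every bounded $\phi$ satisfies
\begin{equation}\label{eq:trace}
\int\phi_K^2\,\ud\nu_K\le R\,\cE(\phi).
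\end{equation}
Let $c_k$ and $\sigma_k^2$ be the mean and the variance of $\phi_k$ under $\nu_k$, so that $c_0=\sigma_0=0$. Let $j_k$ be the norm of $\phi_k-\phi_{k-1}$ in $L^2(\nu_k\wedge\nu_{k-1})$. The triangle inequality in this space and (F2) give $|c_k-c_{k-1}|\le\sqrt3(\sigma_k+\sigma_{k-1}+j_k)$. Therefore
\[
\|\phi_K\|_{L^2(\nu_K)}\le\sigma_K+|c_K|\le\sum_{k=1}^K\bigl(2\sqrt3\,\sigma_k+\sqrt3\,j_k\bigr)\le\Bigl(15K\sum_{k=1}^K(\sigma_k^2+j_k^2)\Bigr)^{1/2}.
\]
Safety and (F1) give $\nu_k\le Nm_k$ for all $k$. Together with (F3) and \eqref{eq:form}, this yields $\sum_k(\sigma_k^2+j_k^2)\le4N\kappa\,\cE(\phi)$, and \eqref{eq:trace} follows.

\vskip4pt
{\noindent\bf Step 2: Moments of one excursion.} For bounded $\psi\ge0$, let $Y_\psi$ be the sum of $\psi$ over the visits of an excursion. By the Markov property,
\begin{equation}\label{eq:mom}
\EE Y_\psi=\la g,\psi\ra_m,\qquad \EE Y_\psi^2\le2\la g\psi,\cG\psi\ra_m .
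\end{equation}
Since $\cG1\le T$, the number of visits $Y_1$ has mean $\ell$ and second moment at most $2T\ell$.

Now let $\psi$ equal $\mathbf 1_A\,\ud\nu_K/\ud m_K$ on level $K$ and zero elsewhere. Then $0\le\psi\le N$. Applying \eqref{eq:trace} and \eqref{eq:theta} to $\phi=\cG\psi$, we get
\[
\la\psi,\cG\psi\ra_m^2\le\int(\cG\psi)_K^2\,\ud\nu_K\le R\,\cE(\cG\psi)\le(R/\theta)\la\psi,\cG\psi\ra_m .
\]
As $g\le1$ and $\theta\ge1/2$, it follows from \eqref{eq:mom} that $\EE Y_\psi^2\le4R$. Applying \eqref{eq:trace} to $1-g$ and using \eqref{eq:occ}, we also get
\begin{equation}\label{eq:mean}
\EE Y_\psi=\int_Ag_K\,\ud\nu_K\ge\nu_K(A)-\|1-g_K\|_{L^2(\nu_K)}\ge\frac1{12}-\sqrt{2R\ell/T}.
\end{equation}

\vskip4pt
{\noindent\bf Step 3: One round.} For the analysis, let all $T$ excursions of the round run to their end. The round is complete exactly when every level has at most $\Lambda T$ visits. We bound the probabilities of two bad events.

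The first is that some level with $w_kZ_k<2$ has more than $\Lambda T$ visits. Since $g\le1$, such a level has fewer than $2T$ visits in expectation. By Markov's inequality this event has probability at most $2K/\Lambda$.

The second is that the round is complete and has fewer than $T/(48N)$ visits to $A\times\{K\}$. Suppose first that $\ell>2K\Lambda$. A complete round then has at most $T\ell/2$ visits in total. By Chebyshev's inequality this has probability at most
\[
\frac{T\cdot2T\ell}{(T\ell/2)^2}=\frac8\ell\le\frac4{K\Lambda}.
\]
Suppose next that $\ell\le2K\Lambda$. Our choice of $T$ gives $T\ge48^2RK\Lambda$, so \eqref{eq:mean} yields $\EE Y_\psi\ge1/24$. Since $\psi\le N$, on the bad event the $T$ independent copies of $Y_\psi$ have sum less than $T/48$. By Chebyshev's inequality this has probability at most $4R\cdot48^2/T\le4/(K\Lambda)$.

In both cases, the two bad events together have probability at most $6K/\Lambda\le\delta/J$.

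\vskip4pt
{\noindent\bf Step 4: All rounds.} We have $1/W\le Z_K\le Z_k\le1$, so the initial weights are safe. Until a bad event occurs, a weight is halved only when $w_kZ_k\ge2$, so the weights stay safe. Step 3 applies conditionally on the earlier rounds. Hence with probability at least $1-\delta$ no round has a bad event. In that case each weight stays at least $1$ and is halved at most $\log_2W$ times. One of the first $J$ rounds is then complete, and its output has the stated properties.\qed

\subsection{Proof of Theorem \ref{thm:langevin}}
Let $\beta_1=1$, $\beta_K=G(6d/\eps)^2$, and $W=e(2G\beta_K)^d$. Take the shortest geometric ladder between $\beta_1$ and $\beta_K$ whose ratio is at most $1+1/\log W$. Then $K\le\poly(d,\log(G/\eps))$.

Write $Z_k^V=\int e^{-\beta_kV}\ud\mu$. On the set $x^*+(D-x^*)/(2G\beta_K)$ we have $\beta_KV\le1$. Hence $Z_k\ge Z^V_k\ge1/W$ for all $k$. Since $V\ge U$, we have $\nu_k\le(Z_k/Z_k^V)\pi_k$, which gives (F1).

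For $k\ge1$, Jensen's inequality gives $Z^V_{k+1}\ge(Z^V_k)^{\beta_{k+1}/\beta_k}\ge Z_k^V/e$. Also $Z_1^V\ge Z_0^V/e$, because $V\le1$. Thus $\nu_{k+1}\le e\,\nu_k$ for all $k$, which gives (F2).

For (F3), note that $P_k=a(a-\mathscr L_k)^{-1}$, where $\mathscr L_k$ is the generator of the reflected diffusion. Put $\bar f=P_kf$. Then $f-\bar f=-\mathscr L_k\bar f/a$, and so
\[
\cE_k(f)=\la f,f-\bar f\ra_{\pi_k}=\|f-\bar f\|_{L^2(\pi_k)}^2+\frac1{a\beta_k}\|\nabla\bar f\|_{L^2(\pi_k)}^2 .
\]
By the Poincar\'e inequality for $\nu_k$, (F1), and the Cauchy--Schwarz inequality,
\[
\Var_{\nu_k}(f)^{1/2}\le\|f-\bar f\|_{L^2(\nu_k)}+\sqrt{\kappa_V/\beta_k}\,\|\nabla\bar f\|_{L^2(\nu_k)}\le\bigl(N(1+a\kappa_V)\,\cE_k(f)\bigr)^{1/2}.
\]
Hence the measures $\nu_k$ form an $(N,1+a\kappa_V)$-funnel.

The relative entropy of $\nu_K$ with respect to $\mu$ is nonnegative, so
\[
\beta_K\int V\,\ud\nu_K\le-\log Z_K^V\le\log W\le3d\sqrt{G\beta_K}=\beta_K\eps/2 .
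\]
Thus $A=\{V\le\eps\}$ has $\nu_K(A)\ge1/2$, and $U\le\eps$ on $A$. We apply Theorem \ref{thm:main} with $\delta=1/4$ and the smallest admissible parameters. There are at most $2JK\Lambda T$ steps, and each has expected diffusion time at most $1/a$.\qed

\subsection{Proof of Theorem \ref{thm:convex}}
We use four lemmas, which are proved in the next subsections. The first one extracts a funnel from the majorant.

\begin{lemma}\label{lem:bodies}
Under Assumption \ref{ass}, consider a trial with $t\ge t_0$ and $M\ge N$. There are sublevel sets $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_K$ of $V$, at heights at least $t_0$, whose uniform distributions $\nu_k$ satisfy $\nu_k\le3dN\pi_k$. Moreover, $\mu(\Omega_k)\ge\mu(\Omega_{k-1})/e$ for $k\ge1$, both $\mu(\Omega_K)$ and $Z_K$ are at least $1/W$, and $U\le t+\eps$ on $\Omega_K$.
\end{lemma}

In the other three, $\Gamma$ is a bounded convex set with nonempty interior, $\nu$ is its uniform distribution, and $X\sim\nu$.

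\begin{lemma}\label{lem:ball}
Suppose that $\Gamma$ is a union of balls of radius $r$. Let $r/(16d)\le\varrho\le r/(8d)$, and let $X'$ be uniform in the ball of radius $\varrho$ about $X$. Then
\[
\Var_\nu(f)\le Cd^4(\diam\Gamma/r)^2\,\EE\bigl[(f(X)-f(X'))^2\mathbf 1\{X'\in\Gamma\}\bigr].
\]
\end{lemma}

Call affinely independent points $y_0,\dots,y_d\in\Gamma$ a \emph{frame} of $\Gamma$ if their barycentric coordinates satisfy $|\lambda_i|\le8d$ on $\Gamma$.

\begin{lemma}\label{lem:stretch}
Let $y_0,\dots,y_d$ be a frame of $\Gamma$, and let $u$ be uniform in $[0,\eta]$ and independent of $X$. Then
\[
\Var_\nu(f)\le Cd^{10}\sum_{i=0}^d\EE\bigl[(f(X)-f(H_{y_i,u}(X)))^2\bigr].
\]
\end{lemma}

\begin{lemma}\label{lem:frame}
Suppose that each of $I_0$ independent batches meets any fixed set $A\subseteq\Gamma$ with $\nu(A)\ge1/4$ with probability at least $1-2\delta$. Then their union contains a frame of $\Gamma$ with probability at least $1-2I_0\delta$.
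\end{lemma}

Fix $M\ge\min\{\chi^2N,N^2\}$ and $t\ge t_0$, and take the sets of Lemma \ref{lem:bodies}. We show that the trial fails with probability at most $2\delta(KI_0+1)$.

\vskip4pt
{\noindent\bf Case $M\ge\chi^2N$.} Condition on the pools. The set $\Omega_k$ contains a ball $B_k$ of radius $r_k=\diam(\Omega_k)/\chi$. Since $\diam(\Omega_k)\ge\mu(\Omega_k)^{1/d}$, we have $r_k\ge1/(W\sqrt M)$. Put $\zeta=1/(100d)$ and $\Gamma_k=(1-\zeta)\Omega_k+\zeta B_k$. This convex subset of $\Omega_k$ has at least $0.99$ of its volume, and it is a union of balls of radius $\zeta r_k$.

The uniform distributions $\nu_k'$ of the sets $\Gamma_k$ satisfy $\nu_k'\le4dN\pi_k$. Consecutive ones overlap by at least $1/e-0.02>1/3$. By the choice of $S$, one of the radii $2^{-i}$ is admissible in Lemma \ref{lem:ball} with $r=\zeta r_k$. For $x,x'\in\Gamma_k$ we have $\pi_k(x)\wedge\pi_k(x')\ge\nu_k'(x)/(4dN)$. Hence the expectation in that lemma is at most $4S\cdot4dN\,\cE_k(f)$. So the $\nu_k'$ form a $(4dN,\ Cd^6S\chi^2)$-funnel. Theorem \ref{thm:main} applies to the last run with $A=\Omega_K$, and the trial fails with probability at most $\delta$.

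\vskip4pt
{\noindent\bf Case $M\ge N^2$.} The measures $\nu_k$ satisfy (F1) with constant $3dN$, and they satisfy (F2). Call the pool of level $k$ \emph{good} if it contains a frame of $\Omega_k$. If $x,y\in\Omega_k$ and $u\in[0,\eta]$, then $x'=H_{y,u}(x)$ lies in $\Omega_k$ by convexity. Therefore
\[
\pi_k(x)\wedge e^{-du}\pi_k(x')\ge\frac{\nu_k(x)}{2\cdot3dN}.
\]
For a good pool, the sum in Lemma \ref{lem:stretch} is thus at most $16I_0n\cdot3dN\,\cE_k(f)$. This gives (F3) on level $k$ with $\kappa=Cd^{10}I_0n$. Since $N\le\sqrt M$, our value of $T$ meets the requirement of Theorem \ref{thm:main} for a $(3dN,\kappa)$-funnel.

Condition on the pools of levels $1,\dots,k-1$, and suppose that they are good. Let $A\subseteq\Omega_k$ have $\nu_k(A)\ge1/4$. Then $\nu_{k-1}(A)\ge1/(4e)>1/12$. For $k\ge2$, Theorem \ref{thm:main} shows that, with probability at least $1-\delta$, a run on the levels $0,\dots,k-1$ has at least a fraction $p=1/(144d\Lambda N)$ of its output in $A$. For $k=1$ we have $\mu(A)\ge p$ directly. Hence a batch misses $A$ with probability at most $\delta+e^{-np}\le2\delta$. By Lemma \ref{lem:frame}, the pool of level $k$ is good with probability at least $1-2I_0\delta$.

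By induction, all pools are good with probability at least $1-2KI_0\delta$. In that case the last run visits $\Omega_K$ with probability at least $1-\delta$. This proves the bound on the failure probability.

\vskip4pt
{\noindent\bf Bisection.} Consider the first budget with $M\ge\min\{\chi^2N,N^2\}$. By the choice of $\delta$, with probability at least $3/4$ all its trials with $t\ge t_0$ succeed. Then the lower end of the interval never exceeds $t_0$, so the final upper end is at most $t_0+\eps$. This upper end is either $1$ or the target of a successful trial. In both cases a point with $U\le t_0+2\eps$ has been evaluated. Summing the work over the budgets up to $M$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:bodies}}
Let $\rho(s)=\mu\{V\le t+s\}^{1/d}$ for $s\ge0$. Since $t>\inf V$, this function is positive, continuous, nondecreasing, and concave. It is constant for $s\ge1$. Put $s_0=1$. For $k\ge1$, let $s_k\in[0,1]$ maximize $\rho(s)^de^{-\beta_ks}$ over $s\ge0$, and call the maximum $A_k$. Set $\Omega_k=\{V\le t+s_k\}$.

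The numbers $s_k$ are nonincreasing, because the $\beta_k$ increase. Since $\rho(s)/s$ is nonincreasing, we have $s_k\le d/\beta_k$ for $k\ge1$. In particular, $U\le t+\eps$ on $\Omega_K$. Maximality gives, for the one-sided derivatives,
\begin{equation}\label{eq:foc}
d\,\rho'_+(s_k)\le\beta_k\rho(s_k),\qquad\text{and}\qquad d\,\rho'_-(s_k)\ge\beta_k\rho(s_k)\ \text{ if }s_k>0 .
\end{equation}
If $k\ge1$ and $s_{k+1}<s_k$, then \eqref{eq:foc} and concavity give $\beta_{k+1}\rho(s_{k+1})\ge\beta_k\rho(s_k)$. Hence $\mu(\Omega_{k+1})\ge(1+1/d)^{-d}\mu(\Omega_k)\ge\mu(\Omega_k)/e$. Also $\mu(\Omega_1)\ge A_1\ge\mu(\Omega_0)/e$.

Assumption \ref{ass} at a large height gives $\mu(\Omega_0)\ge1/N$, and so $\nu_0\le N\pi_0$. It follows that $\mu(\Omega_K)\ge e^{-K}/N$ and $Z_K\ge A_K\ge e^{-K-d}/N\ge1/W$.

It remains to compare $\nu_k$ with $\pi_k$ for $k\ge1$. By concavity and \eqref{eq:foc}, we have $\rho(s_k+v/\beta_k)\le\rho(s_k)(1+v/d)$ for $v\ge0$. Therefore
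\begin{align*}
Z_k&=\int_0^\infty\beta_ke^{-\beta_ks}\mu\{U\le t+s\}\,\ud s\le N\int_0^\infty\beta_ke^{-\beta_ks}\rho(s)^d\,\ud s\\
&\le NA_k\Bigl(\beta_ks_k+\int_0^\infty(1+v/d)^de^{-v}\,\ud v\Bigr)\le(2d+1)NA_k .
\end{align*}
Here the last integral equals $\sum_{j=0}^dd!/((d-j)!\,d^j)$, which is at most $d+1$. On $\Omega_k$ we conclude that $\ud\pi_k/\ud\mu\ge e^{-\beta_ks_k}/Z_k\ge1/(3dN\mu(\Omega_k))$.\qed

\subsection{Proofs of Lemmas \ref{lem:ball} and \ref{lem:stretch}}
Both proofs use the conductance argument of \cite{LSim}, in the following form. Let $\Gamma$ have diameter at most $\Delta$ in some Euclidean norm, and let $0<\gamma\le\Delta$. Let $q$ be a sub-Markov kernel on $\Gamma$ with $\nu q\le2\nu$. Suppose that $q(x,\cdot)\wedge q(\tilde x,\cdot)$ has mass at least $1/4$ whenever $\|x-\tilde x\|\le\gamma$. Then
\begin{equation}\label{eq:cond}
\Var_\nu(f)\le C(\Delta/\gamma)^2\iint\bigl(f(x)-f(y)\bigr)^2\nu(\ud x)q(x,\ud y).
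\end{equation}

To see this, fix $A\subseteq\Gamma$ and write $A^c=\Gamma\setminus A$. Let $S_1=\{x\in A:q(x,A^c)<1/8\}$ and $S_2=\{x\in A^c:q(x,A)<1/8\}$, and let $S_3$ be the rest of $\Gamma$. The sets $S_1$ and $S_2$ are at distance at least $\gamma$. We have $\nu(S_3)\ge\frac\gamma{2\Delta}\min\{\nu(A),\nu(A^c)\}$. This is immediate if $\nu(S_1)<\nu(A)/2$ or $\nu(S_2)<\nu(A^c)/2$, and otherwise it follows from the isoperimetric inequality. The symmetric measure $\frac13[\nu(\ud x)q(x,\ud y)+\nu(\ud y)q(y,\ud x)]$ has marginals at most $\nu$, so adding holding turns it into the flow of a $\nu$-reversible chain. Its flow from $A$ to $A^c$ is at least $\nu(S_3)/24$. Cheeger's inequality now gives \eqref{eq:cond}.

\vskip4pt
{\noindent\bf Ball move.} Let $q(x,\cdot)$ be the restriction to $\Gamma$ of the law of $x+v$, where $v$ is uniform in the ball of radius $\varrho$. By symmetry, $\nu q\le\nu$. Each one-dimensional marginal of $v$ has density at most $d/(2\varrho)$.

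Every $x\in\Gamma$ lies in a ball of radius $r$ inside $\Gamma$, with center $z$ say. If $\|x-z\|\le r/2$, then $q(x,\Gamma)=1$. Otherwise $\|x+v-z\|\le\|x-z\|$ as soon as the component of $v$ along $x-z$ is at most $-\varrho^2/r$. Since $\varrho^2/r\le\varrho/(8d)$, we get $q(x,\Gamma)\ge7/16$. Moving $x$ by at most $\gamma=\varrho/(4d)$ changes the law of $x+v$ by at most $\gamma d/(2\varrho)=1/8$ in total variation. So the overlap is at least $1/4$, and \eqref{eq:cond} proves Lemma \ref{lem:ball}.

\vskip4pt
{\noindent\bf Stretch move.} Let $u_0,\dots,u_d$ be independent and uniform in $[0,\eta]$. Put $x_0=x$ and $x_{i+1}=H_{y_i,u_i}(x_i)$, and let $q(x,\cdot)$ be the law of $x_{d+1}$. Each map sends $\Gamma$ into itself and has Jacobian at least $e^{-d\eta}$. If $x\sim\nu$, then every $x_i$ therefore has law at most $e^{d(d+1)\eta}\nu\le2\nu$. Hence $\nu q\le2\nu$, and by the Cauchy--Schwarz inequality,
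\begin{equation}\label{eq:chain}
\iint\bigl(f(x)-f(y)\bigr)^2\nu(\ud x)q(x,\ud y)\le2(d+1)\sum_{i=0}^d\EE\bigl[(f(X)-f(H_{y_i,u}(X)))^2\bigr].
\end{equation}

To bound the overlap, write
\[
x_{d+1}=(1-|\alpha|)\,x+\sum_i\alpha_iy_i,\qquad \alpha_i=(1-e^{-u_i})\prod_{j>i}e^{-u_j},\qquad|\alpha|=\sum_i\alpha_i .
\]
The map $u\mapsto\alpha$ is triangular and injective, with Jacobian at most $1$. Let $\eta'=\eta(1-(d+1)\eta)$, so that $\eta'\le(1-e^{-\eta})e^{-d\eta}$. Solving for $u_d,\dots,u_0$ in turn shows that the image of the map contains $[0,\eta']^{d+1}$. Thus $\alpha$ has density at least $\eta^{-(d+1)}$ on this cube.

We measure the distance between $x$ and $\tilde x$ by the Euclidean norm of $\xi=(\lambda_i(x)-\lambda_i(\tilde x))_{i}$. The diameter of $\Gamma$ is then at most $\Delta=16d\sqrt{d+1}$. Let $\|\xi\|\le\gamma:=\eta/(8(d+1))$, and put $\tilde\alpha=\alpha+(1-|\alpha|)\xi$. Since $\sum_i\xi_i=0$, the map $\alpha\mapsto\tilde\alpha$ preserves volume and $|\tilde\alpha|=|\alpha|$. Since $x-\tilde x=\sum_i\xi_iy_i$, the pairs $(x,\alpha)$ and $(\tilde x,\tilde\alpha)$ lead to the same point. If $\alpha\in[\gamma,\eta'-\gamma]^{d+1}$, then $\tilde\alpha\in[0,\eta']^{d+1}$. The overlap of $q(x,\cdot)$ and $q(\tilde x,\cdot)$ is therefore at least
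\[
\Bigl(\frac{\eta'-2\gamma}{\eta}\Bigr)^{d+1}=\Bigl(1-\frac3{4(d+1)}\Bigr)^{d+1}\ge\frac14 .
\]
As $(\Delta/\gamma)^2\le Cd^9$, Lemma \ref{lem:stretch} follows from \eqref{eq:cond} and \eqref{eq:chain}.\qed

\subsection{Proof of Lemma \ref{lem:frame}}
For a nonzero affine function $\lambda$, let $A_\lambda=\{x\in\Gamma:|\lambda(x)|\ge\sup_\Gamma|\lambda|/(4d)\}$. We claim that $\nu(A_\lambda)\ge1/4$. We may assume that $\sup_\Gamma|\lambda|=1=\lambda(z)$ for some $z$ in the closure of $\Gamma$, and that $\nu(\Gamma\setminus A_\lambda)\ge1/2$. The homothety with center $z$ and ratio $1-1/(2d)$ maps $\Gamma\setminus A_\lambda$ into $A_\lambda$, up to a null set. It multiplies volumes by at least $1/2$, which proves the claim.

Start with a simplex of maximal volume in the closure of $\Gamma$. We use each batch for at most one replacement, in which vertex $i$ is replaced by a point $y$ of the batch in $A_{\lambda_i}$. Here $\lambda_i$ is the barycentric coordinate of the current simplex. Given the earlier batches, such a point exists with probability at least $1-2\delta$. The replacement multiplies the volume of the simplex by $|\lambda_i(y)|$.

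First replace the vertices $0,\dots,d$ in turn. Since $\sup_\Gamma|\lambda_i|\ge1$, the volume drops by a factor of at most $(4d)^{d+1}$ in total. Then, as long as some $i$ has $\sup_\Gamma|\lambda_i|>8d$, replace vertex $i$. Each such replacement at least doubles the volume, so there are at most $(d+1)\log_2(4d)$ of them. We reach a frame after at most $I_0$ replacements.\qed

\subsection{Proofs of Propositions \ref{prop:lower} and \ref{prop:smooth}}
The three lower bounds share one observation. Modify a base function on a random set that contains each fixed point with probability at most $p$. Run the algorithm on the base function for at most $n$ queries. The probability that a query or the output lies in the random set is at most $(n+1)p$. Outside this event, the run on the modified function is the same and its output misses the set.

\vskip4pt
{\noindent\bf Proposition \ref{prop:lower}(i).} Let $\Omega$ be the intersection of $D$ with an open circular cone that has its apex at the origin, a uniformly random axis, and a fraction $1/N$ of the full solid angle. This set is convex because $N\ge2$. Let $U=0$ on $\Omega$ and $U=1$ elsewhere. Assumption \ref{ass} holds with $V=0$ and $t_0=1/4$. The output must lie in $\Omega$, and the observation applies with the base function $1$ and $p=1/N$.

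\vskip4pt
{\noindent\bf Proposition \ref{prop:lower}(ii).} Let $V(x)=\|x\|$ on $D$. Let $B$ be a ball whose center is uniform in $D/2$ and whose radius $\varrho$ satisfies $\varrho^d=3\sqrt d\,s^d$. Then $\varrho\le3s$, so $B\subseteq D$. Let $U=V\wedge s$ on $B$ and $U=V$ elsewhere. Assumption \ref{ass} holds with the stated constants, for every $t_0>0$. By Stirling's bound,
\[
\int_{D\setminus B}e^{-dU/s}\,\ud\mu\le d!\,(s/d)^d\le3\sqrt d\,s^de^{-d}\le\int_Be^{-dU/s}\,\ud\mu .
\]
So the sampler must output a point of $B$ with probability at least $1/4$. The observation applies with the base function $V$ and $p=(2\varrho)^d$.

\vskip4pt
{\noindent\bf Proposition \ref{prop:smooth}.} For the upper bound, take $V=U^*+L\|x-x^*\|^2/2$ on the ball $\Omega$ of radius $1-1/(2d)$ about $x^*$, and $t_0=U^*+(1-1/(2d))\eps$. We have $\chi=2$ and $\mu(\Omega)\ge1/2$. Also $N(h)\le2N(\eps)$ for $t_0-U^*\le h\le\eps$. Hence Assumption \ref{ass} holds with $N=2N_\eps$, and Theorem \ref{thm:convex} applies.

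For the lower bound, fix $h\ge\eps$ and put $s=\sqrt{2h/L}$. Let $\varphi(r)$ equal $1-2r^2$ on $[0,1/2]$, $2(1-r)^2$ on $[1/2,1]$, and zero beyond. For $z$ uniform in $\{U\le U^*+h\}$, let
\[
U_z(x)=U(x)-3h\,\varphi(\|x-z\|/s).
\]
The subtracted term has a $6L$-Lipschitz gradient, so $U_z$ is $7L$-smooth. We have $U_z(z)\le U^*-2h$, while $U_z=U\ge U^*$ outside the closed ball of radius $s$ about $z$. Every $\eps$-minimizer of $U_z$ therefore lies in this ball. By the observation with the base function $U$ and $p=1/N(h)$, the algorithm errs on $U_z$ with probability at least $1/2-(n+1)/N(h)$. This is at most $1/10$, so $n+1\ge2N(h)/5$. Taking the supremum over $h$ completes the proof.\qed

\end{document}
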